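# Interruptible Multiproblem Solving with Unknown Performance Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an interruptible system that schedules contract algorithms for $n$ problems on $m$ identical processors and must report a solution to every problem. The *deficiency* of Angelopoulos and López-Ortiz is the speed-up after which no offline schedule is better on all problems at once. We ask what speed-up ensures that no offline schedule is better according to a given utility of the $n$ solution qualities. The performance profiles are concave but unknown, and the scheduler observes the quality of each completed contract. All our bounds concern deterministic schedules and allow a start-up time that does not depend on the profiles.

For the sum of the qualities, a speed-up of $11.1$ suffices for all $n$ and $m$, whereas a schedule that ignores the observations needs at least $n/m$. On one processor the optimal speed-up tends to $27/4$ as $n\to\infty$. For the worst monotone concave utility, the optimal speed-up is $\Theta(\min\{1+n/m,\ m+\log n\})$. If a fraction $\varepsilon\le1/2$ of the utility may be lost, then $O(\log(1/\varepsilon))$ suffices for all $n$ and $m$, and this is tight when $n\ge m/\varepsilon$.

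**Keywords:** Anytime computation; contract algorithms; deficiency; performance profiles; resource augmentation.

## 1 Introduction

A real-time system is often asked for its results at a moment that it cannot predict. Many of the algorithms available to such a system are *contract algorithms* [15]. They receive a time budget as part of their input, return a solution whose quality grows with the budget, and return nothing useful if stopped early. The usual way to make them interruptible is to run them repeatedly with increasing budgets. Each run is called a *contract*, and the system answers with the longest contracts completed so far.

Suppose that $n$ problems share $m$ identical processors, and let $\ell_i(t)$ be the length of the longest contract for problem $i$ completed by time $t$. When only one problem is queried, a schedule is judged by its *acceleration ratio* $\sup_t\max_i t/\ell_i(t)$. Angelopoulos and López-Ortiz [3] studied systems that must report all $n$ solutions, such as a diagnostic system whose decision rests on several evaluations. They introduced the *deficiency* of a schedule and showed that it equals
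$$\sup_t\ \frac{t}{OPT(\ell(t))},$$
where $OPT(y)$ is the minimum makespan of jobs of lengths $y_1,\dots,y_n$ on the $m$ processors. They also gave schedules whose deficiency is bounded by an absolute constant.

**Related work.** Russell and Zilberstein [15] obtained acceleration ratio 4 for one problem and one processor, and Zilberstein *et al.* [17] treated several problems on one processor. Bernstein *et al.* [4] achieved $\frac nm(\frac{m+n}{n})^{(m+n)/m}$ in general, and López-Ortiz *et al.* [13] proved this optimal. More recent work considers predicted interruption times [2] and average-case measures [11]. These schedules do not depend on the solutions that their contracts return.

The function that maps the budget of an algorithm to the quality of its output is its *performance profile*. Dividing time among algorithms with known profiles is a classical task [6, 18], and for sums of concave functions it is solved by marginal allocation [9]. Unknown concave profiles appear in decaying and improving bandits [5, 12], where work on an arm can be resumed at no cost. The closest work with restarts is that of Sabharwal *et al.* [16]. They retrain classifiers on geometrically growing samples and extrapolate the learning curves, in order to select a single classifier for a known final sample size.

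**Contribution.** The deficiency certifies that the output cannot be improved much on all problems simultaneously. However, it lets the schedule choose which problems to favor: doubling on one problem while neglecting the others already gives a constant deficiency. A user has preferences among the outputs, and the division of time that serves them best depends on profiles that are seldom known in advance. We therefore ask: *what speed-up does an interruptible system need in order to match the offline schedule that the user would choose?* To our knowledge this question has not been studied.

Section 2 defines the measure. It also shows that a speed-up of $n/m$ is necessary if the scheduler ignores the qualities it obtains, or if the profiles need not be concave. For deterministic schedules that observe the qualities of concave profiles, Section 3 gives upper bounds and Section 4 gives lower bounds.

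- For the sum of the qualities, the optimal speed-up is less than $11.1$ for all $n$ and $m$. On one processor it is at most $27/4$ and tends to $27/4$ as $n\to\infty$. This is the optimal acceleration ratio for just two problems.
- For the worst monotone concave utility, it is $\Theta(\min\{1+n/m,\ m+\log n\})$. It is thus $\Theta(\log n)$ on one processor, and as large as $\Theta(\sqrt n)$ when $m$ is about $\sqrt n$. In this worst case, observation saves more than a constant factor exactly when $n/m^2$ is unbounded.
- If a fraction $\varepsilon\le 1/2$ of the utility may be lost, it is $O(\log(1/\varepsilon))$ for every such utility. This is tight for the worst utility when $n\ge m/\varepsilon$.

The upper bounds adapt list scheduling [10], multiplicative updates for online covering [1, 7], and continuous greedy [8]. The logarithmic lower bound follows the halving pattern of online covering, but it cannot hide any constraints, because the utility is public. It hides only the point at which each problem stops improving, and it makes these points act as constraints.

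## 2 Problem formulation and relation to other measures

A contract of length $x>0$ for problem $i$ occupies one processor for $x$ consecutive time units. On completion it reveals its quality $Q_i(x)$. A *profile* $Q_i:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave, with $Q_i(0)=0$. A *utility* is a continuous, nondecreasing, concave function $U:\mathbb R_+^n\to\mathbb R_+$. The *value* of a vector $y$ of contract lengths is
$$V(y)=U(Q_1(y_1),\dots,Q_n(y_n)).$$

An *adaptive schedule* is a deterministic rule for starting contracts. It knows $U$ and the qualities revealed so far, but neither the profiles nor the interruption time. It starts finitely many contracts in any bounded interval, and its own computations take no time. We set $\ell_i(t)=0$ until a contract for problem $i$ is completed.

As in [3], an offline schedule is a vector $y\in\mathbb R_+^n$, and it is feasible at time $t$ if $OPT(y)\le t$. We will use the standard bounds
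$$\max\Big\{\max_i y_i,\ \frac1m\sum_i y_i\Big\}\ \le\ OPT(y)\ \le\ \frac1m\sum_i y_i+\max_i y_i .$$

A schedule has deficiency at most $d$ when no $y$ that is feasible at time $t/d$ exceeds $\ell(t)$ in every coordinate. We replace this comparison by a comparison of values.

**Definition 1.** Let $0\le\varepsilon<1$. An adaptive schedule has *$(U,\varepsilon)$-deficiency at most $d$* if there is a constant $a\ge0$ such that, for all profiles and all $y\in\mathbb R_+^n$,
$$V\big(\ell(d\cdot OPT(y)+a)\big)\ \ge\ (1-\varepsilon)\,V(y). \tag{1}$$
Let $D(U,\varepsilon)$ be the infimum of the achievable $d$, and let $D_\varepsilon(n,m)=\sup_U D(U,\varepsilon)$. We write $D_\Sigma(n,m)$ for $D(U,0)$ when $U(q)=\sum_i q_i$.

The constant $a$ may depend on $n$, $m$ and $U$, but not on the profiles or on $y$. It replaces the usual assumption that no interruption occurs during start-up. Taking $U(q)=q_1$ and $Q_1(x)=x$ shows that $D_\varepsilon(n,m)\ge1-\varepsilon$.

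The acceleration ratio gives a first upper bound. Without observation and concavity together, it cannot be improved by more than a constant factor.

**Proposition 1.** *We have $D_0(n,m)\le e(1+n/m)$, and this is achieved without using the observed qualities. For $U(q)=\sum_iq_i$ and $\varepsilon=0$, condition (1) forces $d\ge n/m$ if the schedule ignores the qualities. The same holds for adaptive schedules if the profiles need not be concave.*

*Proof.* The schedule of [4] satisfies $\ell_i(t)\ge t/\alpha$ for all $i$ and all sufficiently large $t$, where
$$\alpha=(1+n/m)(1+m/n)^{n/m}\le e(1+n/m).$$
Since $y_i\le OPT(y)$, it satisfies (1) with $d=\alpha$.

For the lower bounds, fix $t$ and let all profiles be zero. Some problem $i$ has $\ell_i(t)\le mt/n$. Replace its profile by $x$ in the first case, and by $\max\{0,x-mt/n\}$ in the second. The run up to time $t$ is unchanged, and a single contract for $i$ of any length above $mt/n$ has higher value than $\ell(t)$. Hence $t\le d\,mt/n+a$. Let $t\to\infty$. ∎

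## 3 Efficient adaptive schedules for general $m$

### 3.1 The sum of the qualities

Fix $b>1$. The schedule $\mathrm{Greedy}_b$ runs contracts of lengths $1,b,b^2,\dots$ for each problem, in this order and one at a time. The *priority* of a problem is $\infty$ until its first contract is completed. Afterwards it is the slope of the chord of $Q_i$ between the last two completed lengths, where $0$ counts as a completed length. By concavity, priorities never increase.

At each instant the schedule first records all completions. Each free processor then starts the next contract of a problem of highest priority among those not running, if there is one.

**Theorem 1.** *For $U(q)=\sum_iq_i$, the schedule $\mathrm{Greedy}_b$ has $(U,0)$-deficiency at most*
$$\frac{b^3+(1-1/m)\,b^2}{b-1}.$$

*Proof.* Suppose that $V(\ell)<V(y)$, where $\ell=\ell(\tau)$. We bound $\tau$. The set $J=\{i:\ell_i<y_i\}$ is nonempty. Let $j\in J$ have the highest priority in $J$ at time $\tau$, and let $\lambda$ be that priority. Call a problem *urgent* while its priority is at least $\lambda$, and call a contract urgent if its problem was urgent when it started. Problem $j$ is urgent throughout $[0,\tau]$.

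We first show that whenever $j$ is not running in $[0,\tau]$, all processors run urgent contracts. Consider the first time at which a processor is left idle or starts a non-urgent contract. At that time every urgent problem is running. No problem becomes urgent later, and each completion frees a processor. So from then on every urgent problem, including $j$, is restarted as soon as it completes a contract.

Let $W$ be the total length of the urgent contracts started by time $\tau$, and let $R$ be the time in $[0,\tau]$ during which $j$ runs. We have shown that
$$m(\tau-R)+R\le W. \tag{2}$$
No contract started for $j$ is longer than $\max\{1,b\ell_j\}$, so $R\le\frac{b^2}{b-1}y_j+1$.

If the last urgent contract started for problem $i$ has length $b^k$ with $k\ge2$, put $w_i=b^{k-2}$. Otherwise put $w_i=0$. Then $w_i\le\ell_i$ and
$$W\le\frac{b^3}{b-1}\sum_iw_i+n(1+b).$$

We claim that $\sum_iw_i\le\sum_iy_i$. If $\lambda=\infty$, then every $w_i$ is zero. Otherwise we show that, for every $i$,
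$$Q_i(y_i)-Q_i(\ell_i)\le\lambda(y_i-w_i). \tag{3}$$

- If $y_i>\ell_i$, then $i\in J$ has priority at most $\lambda$. The left side is at most $\lambda(y_i-\ell_i)\le\lambda(y_i-w_i)$.
- If $w_i\le y_i\le\ell_i$, the left side is nonpositive and the right side is nonnegative.
- If $y_i<w_i$, we use that the chord of $Q_i$ over $[w_i,bw_i]$ has slope at least $\lambda$. By concavity, $Q_i(\ell_i)\ge Q_i(w_i)\ge Q_i(y_i)+\lambda(w_i-y_i)$.

Summing (3) gives $0<\lambda\sum_i(y_i-w_i)$, which proves the claim. Finally, (2) yields
$$\tau\le\frac Wm+\Big(1-\frac1m\Big)R\le\frac{b^3+(1-1/m)b^2}{b-1}\,OPT(y)+n(1+b)+1 .$$
Thus (1) holds with any $a>n(1+b)+1$. ∎

Choosing $b=3/2$ for one processor, and $b=\varphi=(1+\sqrt5)/2$ in general, gives the following bounds.

**Corollary 1.** *For all $n$ and $m$, we have $D_\Sigma(n,1)\le27/4$ and $D_\Sigma(n,m)\le\varphi^5<11.1$.*

### 3.2 Arbitrary concave utilities

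We first reduce the problem to one in which work can be resumed. Let $f_i$ be the piecewise linear function that interpolates $f_i(0)=0$ and $f_i(4\cdot2^k)=Q_i(2^k)$ for $k=0,1,\dots$. It is concave and nondecreasing. Write $f(x)=(f_i(x_i))_i$ and $F(x)=U(f(x))$, and put
$$B=12n,\qquad \mathcal R=\Big\{r\in[0,1]^n:\ \sum_ir_i\le m\Big\}.$$

A *fluid policy* starts at $x=(1,\dots,1)$ and increases $x$ at a piecewise constant rate $r\in\mathcal R$. At each moment it knows the values $f_i(x_i)$ and the right derivatives $\sigma_i$ of $f_i$ at $x_i$.

**Lemma 1.** *Let $\kappa\ge1$. Suppose that, for all profiles and all $z\in B\mathcal R$, a fluid policy achieves $F(x)\ge(1-\varepsilon)F(z)$ by time $\kappa B$. Then $D(U,\varepsilon)\le240\kappa$.*

*Proof.* The schedule runs in stages $T=1,2,4,\dots$. Within stage $T$ we measure lengths in units of $T/n$, and we define the $f_i$ in these units.

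Let $y$ be feasible at time $T$, so that $y_i\le n$ and $\sum_iy_i\le mn$ in the new units. Put $z_i=8y_i+4$. Then $z\in B\mathcal R$. There is a $k\ge0$ with $y_i\le2^k\le2y_i+1$, so $f_i(z_i)\ge Q_i(y_i)$. Hence $F(z)\ge V(y)$.

The stage begins with one contract of length 1 for each problem. It then simulates the policy on a separate clock for $\tau=\kappa B$ units. When $x_i$ reaches $2^k$, with $k\ge1$, a contract of length $2^k$ for problem $i$ is released. Released contracts start as soon as a processor is free, and the clock is stopped while any of them is waiting. The stage ends when the simulation is over and all released contracts are completed.

Since $x_i$ grows at rate at most 1, the contract of length $2^k$ is completed by the time $x_i$ reaches $2^{k+1}$. On $[2^{k+1},2^{k+2}]$, for $k\ge1$, the function $f_i$ is determined by $Q_i(2^{k-1})$ and $Q_i(2^k)$, and it is at most $Q_i(2^k)$. On $[0,4]$ it is determined by $Q_i(1)$ and is at most $Q_i(1)$. So the information that the policy needs is always available, and $f_i(x_i)\le Q_i(\ell_i)$. At the end of the stage, therefore,
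$$V(\ell)\ge F(x)\ge(1-\varepsilon)V(y).$$

The released contracts have total length at most $\sum_i2(x_i-1)\le2m\tau$. All processors are busy while the clock is stopped, so it is stopped for at most $2\tau$ units. No contract is longer than $\tau+1$. The stage thus takes at most $n+\tau+2\tau+(\tau+1)\le5\tau$ units, which is $60\kappa T$ in the original scale.

The first stage with $T\ge OPT(y)$ has $T\le2\,OPT(y)+1$. It ends by time $120\kappa T\le240\kappa\,OPT(y)+120\kappa$. ∎

The next policy uses the multiplicative update of online covering [1, 7], truncated so that no problem receives more than one processor.

**Theorem 2.** $D_0(n,m)=O(m+\log n)$.

*Proof.* The policy chooses its rates at time 0 and whenever some $x_i$ reaches a power of two. Consider an interval between consecutive choices, and let $\bar x$ and $\sigma$ be the position and the derivatives at its start. Throughout the interval, $\bar x\le x\le2\bar x$.

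If $f_i(\bar x_i)=0$, then $f_i$ is identically zero, and we set $p_i=0$. On the remaining coordinates $f(\bar x)$ is positive, so the restriction of $U$ to them has a supergradient $p\ge0$ at $f(\bar x)$. With $\gamma_i=p_i\sigma_i$, concavity gives
$$F(z)-F(\bar x)\le\sum_i\gamma_i(z_i-\bar x_i)\qquad\text{for all }z\in\mathbb R_+^n. \tag{4}$$
The policy uses the rates $r_i=\min\{1,\lambda\gamma_i\bar x_i\}$. Here $\lambda\ge0$ is chosen so that $\sum_ir_i=\min\{m,|\{i:\gamma_i>0\}|\}$.

Fix $z\in B\mathcal R$. We bound the total length of the intervals with $F(\bar x)<F(z)$. In such an interval let $A=\{i:\bar x_i<2z_i\}$. By (4), $\sum_i\gamma_iz_i>\sum_i\gamma_i\bar x_i$. Each $i\notin A$ has $z_i\le\bar x_i/2$, so
$$\sum_{i\in A}\gamma_iz_i>\frac12\sum_i\gamma_i\bar x_i. \tag{5}$$
Moreover, each $i\in A$ has $x_i<4z_i\le4B$ throughout the interval.

Suppose first that some $i\in A$ has $r_i=1$. Then $\sum_i\min\{x_i,4z_i\}$ grows at rate at least 1. These intervals have total length at most $4mB$.

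Otherwise $r_i=\lambda\gamma_i\bar x_i<1$ for all $i\in A$. By (5), some $i\in A$ has $\gamma_i>0$, so the choice of $\lambda$ implies $\sum_ir_i=m$. The potential $\Phi=\sum_iz_i\ln\min\{x_i,4B\}$ then grows at rate at least
$$\sum_{i\in A}\frac{z_ir_i}{x_i}\ \ge\ \frac\lambda2\sum_{i\in A}\gamma_iz_i\ \ge\ \frac\lambda4\sum_i\gamma_i\bar x_i\ \ge\ \frac m4 .$$
Since $\Phi$ never decreases and lies in $[0,mB\ln(4B)]$, these intervals have total length at most $4B\ln(4B)$.

As $F(x)$ never decreases, Lemma 1 applies with $\varepsilon=0$ and $\kappa=4m+4\ln(48n)+1$. ∎

If a small loss of utility is acceptable, a continuous greedy policy in the style of [8] removes the dependence on $n$ and $m$.

**Theorem 3.** *For $0<\varepsilon<1$, we have $D_\varepsilon(n,m)\le240\,(1+\ln(1/\varepsilon))$.*

*Proof.* The policy chooses its rates at the multiples of $B$, including time 0, and whenever some $x_i$ reaches a power of two. At position $\bar x$ it chooses $r\in\mathcal R$ so as to maximize $U(q)$, where $q_i=f_i(\bar x_i)+B\sigma_ir_i$.

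Let $z\in B\mathcal R$. The choice $r=z/B$ would give $q_i\ge f_i(\bar x_i+z_i)\ge f_i(z_i)$. So the maximizer has $U(q)\ge F(z)$.

The next choice is made after some time $\delta\le B$, and until then each $f_i$ is linear along the trajectory. Thus $f(\bar x+\delta r)=(1-\delta/B)f(\bar x)+(\delta/B)q$, and by concavity
$$F(z)-F(\bar x+\delta r)\le(1-\delta/B)\,\big(F(z)-F(\bar x)\big).$$
The gap is initially at most $F(z)$, so at time $t$ it is at most $e^{-t/B}F(z)$. Apply Lemma 1 with $\kappa=1+\ln(1/\varepsilon)$. ∎

## 4 Lower bounds on the deficiency of adaptive schedules

In Section 4.1 we show that the constant $27/4$ cannot be improved. Sections 4.2 and 4.3 show that both terms in Theorem 2 are needed. The first two arguments treat the schedule as a sequential process.

**Lemma 2.** *List the contracts of an adaptive schedule in order of completion, breaking ties by processor index.*

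1. *Whether the list continues, and with which contract, is determined by the qualities of the earlier contracts in the list.*
2. *Suppose that (1) holds, and fix the profiles and $y$. Say that a prefix of the list* falls short *if its vector $\ell$ of longest contracts has $V(\ell)<(1-\varepsilon)V(y)$. Then some finite prefix does not fall short, and every prefix that falls short has total length at most $m(d\cdot OPT(y)+a)$.*

*Proof.* Two runs with the same qualities on a prefix are identical until a contract outside the prefix is completed. This gives the first part. The contracts completed by time $t=d\cdot OPT(y)+a$ form a prefix of total length at most $mt$. By (1) this prefix does not fall short, so it contains every prefix that does. ∎

We may therefore let the schedule *request* one contract at a time. An adversary answers each request, and its answers must agree with the profiles it eventually chooses.

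### 4.1 The sum of the qualities

Our adversary will make it impossible to tell whether a problem stopped improving just after its *second* longest contract. The following lemma is a variant of the usual ratio argument for doubling problems.

**Lemma 3.** *For every $c\in(1,27/4)$ there is a $K>0$ with the following property. Let $x_1,\dots,x_N>0$, and let $s_k$ be the second largest of $x_1,\dots,x_k$, counted with multiplicity, where $s_0=s_1=0$. If*
$$x_1+\dots+x_k<c\,(s_{k-1}+1)\qquad\text{for all }k\le N,$$
*then $x_k\le K$ for all $k$.*

*Proof.* Deleting a term with $x_k\le s_{k-1}$ does not change the two largest values of any prefix, and it preserves the hypothesis. So assume that $x_k>s_{k-1}$ for all $k$. Sort the terms as $z_1\le\dots\le z_N$, and put $Z_j=z_1+\dots+z_j$.

Fix $1\le j\le N-2$. Let $k$ be the position at which a term among $z_{j+1},\dots,z_N$ appears for the second time. Then $s_{k-1}\le z_j$, and every later term exceeds $s_k\ge z_{j+1}$. So the first $k$ terms include $z_1,\dots,z_j$ and two others, whence
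$$Z_{j+2}<c\,(z_j+1). \tag{6}$$

Let $J$ be the first index with $Z_J\ge c+1$; if there is none, we are done. The hypothesis for $k\le2$ gives $J\ge3$. By (6), each $Z_{J+i}$ is bounded in terms of $c$ and $i$. It remains to bound $N-J$ in terms of $c$.

Put $Y_j=Z_j-c$, so that $Y_J\ge1$, and put $r_j=Y_j/Y_{j-1}\ge1$ for $j>J$. Inequality (6) reads $Y_{j+2}<c(Y_j-Y_{j-1})$. Since $u^2(1-u)\le4/27$ on $[0,1]$, for $J<j\le N-2$ we obtain
$$r_{j+1}r_{j+2}<c\Big(1-\frac1{r_j}\Big)\le\frac{4c}{27}\,r_j^2 .$$
Hence $P_j=r_j^2r_{j+1}$ satisfies $P_{j+1}<\frac{4c}{27}P_j$. But $P_j\ge1$, and $P_{J+1}\le Z_{J+2}^2$ is bounded in terms of $c$. As $4c/27<1$, this bounds $N-J$. ∎

**Theorem 4.** *For every $\delta>0$ there is a $\rho$ such that $D_\Sigma(n,m)\ge27/4-\delta$ whenever $n\ge\rho m$.*

*Proof.* Let $n\ge2$, and consider a schedule that satisfies (1) with $\varepsilon=0$. Take $c$ and $K$ from Lemma 3, fix $L\ge1$, and let $g(x)=1-e^{-x}$.

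Initially every problem is *open*. Suppose that a contract of length $x$ is requested for an open problem $i$. Let $l$ and $s$ be the largest and second largest lengths previously requested for $i$, with missing values taken as 0. If the total length requested for $i$, including $x$, is less than $c(s+L)$, the adversary answers $g(x)$. By Lemma 3, applied to the lengths divided by $L$, all contracts answered in this way have length at most $KL$.

Otherwise the adversary *closes* the problem. It sets $y_i=s+L$, fixes the profile
$$Q_i(v)=\begin{cases}g(v)&\text{if }v\le s,\\ \min\{g(s)+g'(s)(v-s),\ g(l)\}&\text{if }v\ge s,\end{cases}$$
and answers this and all later requests for $i$ accordingly. This profile is concave and agrees with the earlier answers. Since $g(s)+g'(s)=1$, it has attained its maximum by the point $s+1\le y_i$. Note that $L\le y_i\le(K+1)L$, and that the length requested for $i$ is at least $cy_i$.

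The game stops just before a request that would close the last open problem. Every problem that is never closed receives $y_i=(K+1)L$ and the profile $g(\min\{v,y_i\})$, which agrees with its answers.

The vector $y$ maximizes every profile, whereas no contract played in the game maximizes the profile of a problem that stays open. So every prefix played falls short, and by Lemma 2 the game does stop.

Let $S\ge(n-1)L$ be the sum of the $y_i$ over the $n-1$ closed problems. The prefix played has total length at least $cS$, and $m\cdot OPT(y)\le S+(m+1)(K+1)L$. Lemma 2, divided by $S$, gives
$$c\le d\Big(1+\frac{(m+1)(K+1)}{n-1}\Big)+\frac{ma}{(n-1)L}.$$
Let $L\to\infty$. The theorem follows by taking $c$ close to $27/4$ and then $\rho$ large. ∎

### 4.2 A logarithmic lower bound

In this section and the next, every profile has the form $\min\{x,u_i\}$. We call $u_i$ the *cap* of problem $i$. A problem with $u_i=\infty$ is *uncapped*.

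The utilities are defined by a finite union $Z$ of polytopes of nonzero, nonnegative vectors, which we call *plans*:
$$U_Z(q)=\max\Big\{\sum_\nu\mu_\nu:\ \sum_\nu\mu_\nu z^\nu\le q,\ \ \mu_\nu\ge0,\ z^\nu\in Z\Big\}.$$
This is the value of a packing linear program over the vertices of the polytopes. It is therefore continuous, nondecreasing, concave and homogeneous, and $U_Z(z)\ge1$ for $z\in Z$. By homogeneity, rescaling time and quality by a common factor makes the constant $a$ in (1) arbitrarily small without changing $d$. Problems that a construction does not use are ignored by its utility.

**Theorem 5.** *Let $h\ge1$ be an integer. If $n\ge4hm2^h$ and $0\le\varepsilon\le2^{-h-1}$, then $D_\varepsilon(n,m)\ge h/16$.*

*Proof.* Arrange problems in $C=4hm$ columns and $2^h$ rows. The rows are the binary strings of length $h$. Half of the columns have label 0 and half have label 1. For a vector $z$, a column $w$ and a binary string $p$, let $z_w(p)$ be the sum of the entries of column $w$ in the rows that extend $p$. Let $z(p)=\sum_wz_w(p)$.

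*The plans.* Take any sequence $w_1,\dots,w_h$ of distinct columns. Let $p_j$ be the string of its first $j$ labels, with $p_0$ empty. The plans with this sequence are the vectors $z\ge0$ in which every column has sum at most 2 and

- $z_{w_j}(p_{j-1})=1$ for $1\le j\le h$;
- $z_{w_j}(p_{j-2})=2$ for $2\le j\le h$;
- $z_w(p_h)=2$ for every other column $w$.

Assigning $4h$ columns to each processor shows that every plan has makespan at most $8h$. We will use the following consequence of the definition.

(∗) Let $0\le k\le h$ and $w\notin\{w_1,\dots,w_k\}$. Then $z_w(p_k)=1$ if $k<h$ and $w=w_{k+1}$, and $z_w(p_k)=2$ otherwise.

*The adversary.* In state $j$, initially $j=0$, the adversary has chosen distinct columns $w_1,\dots,w_j$, which define $p_0,\dots,p_j$. For each $k\le j$, the problems of column $w_k$ in the rows extending $p_{k-1}$ have caps that sum to 1. All other problems are uncapped. The adversary maintains the invariant $\ell(p_j)\le C/4$, where $\ell$ is the vector of longest contracts so far.

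Consider a request that changes $\ell$ to $\ell'$. If $\ell'(p_j)\le C/4$, it is answered using the current caps.

Otherwise choose a bit $\beta$ with $\ell'(p_j\beta)\le\ell'(p_j\bar\beta)$, where $\bar\beta=1-\beta$. At least $C/2-j>C/4$ unchosen columns have label $\beta$. By the invariant, one of them satisfies $\ell_w(p_j)<1$. The adversary takes it as $w_{j+1}$. In the rows extending $p_j$, it gives this column caps that are at least the corresponding entries of $\ell$ and that sum to 1. These caps agree with all earlier answers. It then answers the request and moves to state $j+1$. The game stops in state $h$.

The request affects only one of the row sets given by $p_j0$ and $p_j1$, and the other still has total at most $C/4$. Hence $\ell'(p_j\beta)\le C/4$, and the invariant is preserved. On the other hand, $\ell'(p_j\bar\beta)>C/8$. The row sets given by the strings $p_j\bar\beta$ in different states are disjoint. So if the game stops, the total requested length exceeds $hC/8$.

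*The value of the schedule.* In state $j$, consider a weighted collection of plans whose weighted sum is at most the current vector of qualities. For $0\le k\le j$, let $M_k$ be the weight of the plans whose sequence begins with $w_1,\dots,w_k$. Thus $M_0$ is the total weight.

For $k<j$, property (∗) and the caps on column $w_{k+1}$ give $M_{k+1}+2(M_k-M_{k+1})\le1$. Equivalently,
$$1-M_{k+1}\le2(1-M_k).$$
Also by (∗), each plan counted in $M_j$ has $z(p_j)\ge C-j\ge3C/4$. Qualities do not exceed lengths, so the invariant gives $M_j\le1/3$. Therefore $2/3\le2^j(1-M_0)$, and throughout the game
$$V(\ell)\le1-\tfrac23\,2^{-h}<1-\varepsilon .$$

*The offline schedule.* Take the last state reached, and extend its columns to a sequence of length $h$. There is a plan $y$ with this sequence that equals the cap on every capped problem. Indeed, the second unit required in column $w_k$ lies in rows that extend $p_{k-2}$ but not $p_{k-1}$, and these are uncapped. So $Q_i(y_i)=y_i$ for all $i$, and $V(y)\ge1$.

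Every prefix played thus falls short. By Lemma 2 the game stops, and $hC/8\le m(8hd+a)$. Substituting $C=4hm$ and letting $a\to0$ gives $d\ge h/16$. ∎

### 4.3 A lower bound that grows with the number of processors

An offline schedule can run $m$ long jobs at once. We now force an adaptive schedule to discover such jobs one after another, as in pointer chasing [14]. The caps of one pair of problems will encode the identity of the next pair.

**Theorem 6.** *Let $1\le k\le m$ be an integer. If $n\ge2(mk+1)$, then $D_0(n,m)\ge k/3$.*

*Proof.* Form $mk+1$ disjoint pairs of problems, called *cells*, and fix one cell $c_0$. Give the cells distinct numbers $s_c\in[1,2]$, and put $\pi_c=(s_c,2/s_c)$. The linear function $\psi_c(u,v)=u/s_c+vs_c/2$ satisfies
$$\psi_c(\pi_{c'})=\frac{s_{c'}}{s_c}+\frac{s_c}{s_{c'}}\ge2,\quad\text{with equality exactly when }c'=c. \tag{7}$$

There is one plan for each sequence $c_0,c_1,\dots,c_k$ of distinct cells starting at $c_0$. It has the entries $\pi_{c_{j+1}}$ in cell $c_j$ for $0\le j<k$, and it is zero elsewhere. Since $k\le m$ and $s+2/s\le3$ on $[1,2]$, every plan has makespan at most 3.

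The adversary acts in real time during $[0,k)$. Call a contract *long* if its length is at least 1. Initially all problems are uncapped and the *current* cell is $c_0$. When a long contract in the current cell $c_j$ is first completed, the adversary chooses as $c_{j+1}$ a cell in which no long contract has yet been started. It sets the caps of $c_j$ to $\pi_{c_{j+1}}$, answers accordingly, and makes $c_{j+1}$ current.

Such a cell exists, because at most $mk$ long contracts start during $[0,k)$. It differs from $c_0,\dots,c_j$, in each of which a long contract has been run. The new caps agree with earlier answers, because they are at least 1.

The cell $c_j$ cannot become current before time $j$. So at any time $t<k$ the current cell $c_j$ has $j<k$, and both of its qualities are below 1. Suppose that $V(\ell(t))\ge1$. Then some convex combination of plans, with positive weights, is at most the vector of qualities.

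Assume that all these plans begin with $c_0,\dots,c_i$, where $i<j$. Their average in cell $c_i$ is at most the cap $\pi_{c_{i+1}}$. Applying $\psi_{c_{i+1}}$ and (7) shows that they all continue with $c_{i+1}$. By induction they all begin with $c_0,\dots,c_j$. Their entries in $c_j$ are then at least 1, a contradiction. Hence $V(\ell(t))<1$ for all $t<k$.

Any plan $y$ that begins with all the cells chosen during $[0,k)$ respects the caps, so $V(y)\ge1$. Condition (1) now gives $3d+a\ge k$. Let $a\to0$. ∎

We can now collect the bounds.

**Corollary 2.** *The following hold, with absolute implied constants.*

1. $\lim_{n\to\infty}D_\Sigma(n,1)=\sup_nD_\Sigma(n,1)=27/4$.
2. $D_0(n,m)=\Theta(\min\{1+n/m,\ m+\log n\})$.
3. *If $0<\varepsilon\le1/2$ and $n\ge m/\varepsilon$, then $D_\varepsilon(n,m)=\Theta(\log(1/\varepsilon))$.*

*Proof.* The first part combines Corollary 1 and Theorem 4.

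The upper bound in the second part follows from Proposition 1 and Theorem 2. For the lower bound, apply Theorem 6 with $k=\min\{m,\lfloor(n-2)/(2m)\rfloor\}$ and Theorem 5 with $h=\lfloor\frac12\log_2(n/(4m))\rfloor$, whenever these integers are positive. Together with $D_0\ge1$, they give
$$D_0(n,m)=\Omega\big(1+\min\{m,n/m\}+\log(1+n/m)\big).$$
This is $\Omega(1+n/m)$ if $n\le m^2$. If $n>m^2$, then $n/m>\sqrt n$, and it is $\Omega(m+\log n)$.

For the third part, use Theorem 3, the bound $D_\varepsilon\ge1/2$, and Theorem 5 with $h=\lfloor\frac12\log_2(1/\varepsilon)\rfloor-1$ when this is positive. ∎

## 5 Conclusion

We studied the speed-up that an interruptible system needs in order to match the offline schedule preferred by its user, when the profiles are concave and are learned only by running contracts. For deterministic schedules, a constant suffices for the sum of the qualities. A constant also suffices for any monotone concave utility if a fixed fraction of it may be lost. Matching the worst such utility exactly requires $\Theta(\min\{1+n/m,\ m+\log n\})$.

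Some questions remain open. For the sum on $m\ge2$ processors and large $n/m$, we have placed the optimal constant only between $27/4-o(1)$ and $\varphi^5$. We have not determined it for any fixed $n\ge2$. Our adversaries depend on the choices of the schedule, so the lower bounds do not cover randomized schedules. In particular, we do not know whether randomization can remove the logarithm on one processor. Finally, we assumed that qualities are observed exactly, and it would be useful to know how much noise these guarantees can tolerate.
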